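# The order of convergence of the Newton-bracketing method for doubly nonnegative relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-bracketing method of Kim, Kojima and Toh solves the Lagrangian doubly nonnegative (DNN) relaxation of a quadratic optimization problem (QOP) by a one-dimensional Newton iteration. Its convergence was stated to be quadratic whenever the dual problem has an interior feasible point. We ask for which matrix sizes this is true, and how slow the method can be otherwise. Unless it terminates, the method has an exact rational order $p>1$. On the cone of $N\times N$ DNN matrices, $p\ge2$ holds for all data if and only if $N\le5$. The order $4/3$ occurs for a standard QOP in six variables and for a QOP in five binary variables. For $n$ binary variables, the worst order is $1+\Theta(2^{-n})$. The same construction shows that the Lagrangian parameter may have to be doubly exponential in $n$, even when only 25 linear equations are penalized.

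**Key words.** Newton-bracketing method, order of convergence, doubly nonnegative cone, Hölder error bounds, binary quadratic optimization problems.

**AMS Classification.** 90C20, 90C22, 90C25.

## 1 Introduction

We study the conic optimization problem (COP)
$$y^*=\min\{\langle Q,X\rangle : X\in\mathcal F\},\qquad \mathcal F=\{X\in\mathbb K:\langle H,X\rangle=1\},\tag{1}$$
where $\mathbb K$ is the DNN cone or its intersection with a subspace. Such problems provide lower bounds for QOPs with linear, binary and complementarity constraints. Burer [5] reformulated these QOPs over the completely positive cone. Kim, Kojima and Toh [14] obtained the tractable problem (1) by passing to the DNN cone and penalizing constraints with a single parameter $\lambda$.

The value $y^*$ is the largest zero of the convex function $g(y)=\operatorname{dist}(Q-yH,\mathbb K^*)$. Arima, Kim, Kojima and Toh suggested Newton's method for this zero in [2], and gave valid lower bounds for it in [1]. The Newton-bracketing method [15] combines the two. The LP-Newton method [10] and its conic extension [19] also apply Newton's method to a distance function.

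Theorem 3.3(ii) of [15] states that the convergence is quadratic if $Q-yH$ is an interior point of $\mathbb K^*$ for some $y$. This hypothesis makes the right derivative of $g$ at $y^*$ positive. The classical theorem used in the proof, however, also needs a Lipschitz condition on $g'$, which is not verified there.

Our purpose is to determine when the convergence is in fact quadratic, and what happens when it is not. We prove the following.

- (a) Every instance has an exact order $p\in(1,\infty]$, which also determines the order of the undamped secant variant. Strict complementarity gives $p\ge2$ (Theorem 3.1 and Corollary 3.2).
- (b) On the $N\times N$ DNN cone, $p\ge 2$ for all data if and only if $N\le5$ (Theorem 4.1). In particular, Theorem 3.3(ii) of [15] needs an additional hypothesis.
- (c) The worst order for QOPs in $n$ binary variables is $1+\Theta(2^{-n})$ (Theorem 5.2).
- (d) The Lagrangian-DNN bound can stay an absolute constant below the DNN bound for all $\lambda\le2^{2^{n-58}}$ (Theorem 6.1).

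The threshold in (b) differs from the familiar one: DNN and completely positive matrices coincide only for $N\le4$.

These results rest on error bounds. Sturm [20] proved Hölder error bounds for linear matrix inequalities, and gave a chain of constraints for which the exponent is exponentially small. Lourenço [16] extended the bounds to the DNN cone. Such bounds control alternating projections [8] and regularization [9]. Ding, Lu and Yang [7] call the exponent $1/2$ at an exposed face *quadratic facial violation*, and verify it for symmetric cones. The existence of some Newton order above one for semialgebraic equations goes back to Bolte, Daniilidis and Lewis [4].

For binary problems, Hu [12] showed that Shor relaxations of general quadratic equations can have singularity degree $n$. He also showed that the semidefinite relaxation generated by $m$ independent linear equations, $0<m<n$, and their products with the variables has singularity degree at most $\min\{m,n-m\}$ [13]. That relaxation has no sign or complementarity constraints.

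In (1) the cone is prescribed, so any degeneracy must come from one supporting hyperplane. We show that the DNN cone has quadratic facial violation at every such hyperplane exactly when $N\le5$, and that its worst exponent is $\Theta(2^{-N})$. To our knowledge, both facts are new.

Section 2 recalls the method and the error bounds that we use. We establish the exact order in Section 3 and the threshold in Section 4. Section 5 treats binary QOPs, and Section 6 the Lagrangian parameter. Section 7 lists some remaining questions.

## 2 Preliminaries

### 2.1 Notation and assumptions

Let $\mathbb S^N$ be the space of symmetric $N\times N$ matrices, with the trace inner product and the Frobenius norm. We write $\mathbb S^N_+$ for the positive semidefinite cone and $\mathbb D^N$ for the cone of its entrywise nonnegative members. The completely positive cone $\mathbb{CP}^N$ is generated by the matrices $xx^T$ with $x\ge0$.

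*Gram vectors* of $X\succeq0$ are vectors $v_i$ with $X_{ij}=\langle v_i,v_j\rangle$. A matrix is *supported on* a graph if its off-diagonal entries vanish outside the edges. The $e_i$ are the coordinate vectors. Constants may depend on the data unless they are called absolute.

We impose two conditions on COP (1).

**Condition (I).** $\mathbb K=\mathbb S^N_+\cap\mathbb K_2$, where $N\ge2$ and $\mathbb K_2$ is a polyhedral cone containing a positive definite matrix.

**Condition (II).** $\mathcal F$ is nonempty, and $\operatorname{tr}X\le\rho$ on $\mathcal F$ for some $\rho$.

Condition (I) gives $\mathbb K^*=\mathbb S^N_+ +\mathbb K_2^*$. By Condition (II), $\langle H,X\rangle>0$ for all nonzero $X\in\mathbb K$. Hence $Q-yH$ is an interior point of $\mathbb K^*$ when $y$ is sufficiently negative. All hypotheses of [15, Theorem 3.3(ii)] are therefore satisfied.

### 2.2 The Newton-bracketing method

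The function $g$ is convex, has Lipschitz constant $\|H\|$, and is continuously differentiable on $(y^*,\infty)$; see [15, Lemma 3.1].

**Algorithm 2.1** ([15, Algorithm 3.2]).

- Step 0: Take $y^0>y^*$, $\mathrm{lb}^0=-\infty$ and $k=0$.
- Step 1: Write the projection of $Q-y^kH$ onto $\mathbb K^*$ as $Y_1+Y_2$ with $Y_1\succeq0$ and $Y_2\in\mathbb K_2^*$. Stop if $g(y^k)=0$.
- Step 2: Put $\mathrm{lb}^{k+1}=\max\{\mathrm{lb}^k,\ y^k+\rho\min\{0,\lambda_{\min}(Q-y^kH-Y_2)\}\}$.
- Step 3: Put $m_k=g'(y^k)$ and $y^{k+1}=y^k-g(y^k)/m_k$. Increase $k$ and return to Step 1.

The undamped secant-bracketing method starts from $y^0>y^1>y^*$ and uses $m_k=(g(y^{k-1})-g(y^k))/(y^{k-1}-y^k)$.

Let $t_k=y^k-y^*$. Lemma 3.4 of [15] gives $y^k-\rho g(y^k)\le\mathrm{lb}^{k+1}\le y^*$, so
$$t_k\le y^k-\mathrm{lb}^{k+1}\le\rho\|H\|t_k.$$
The length of the bracket thus converges with the same order as $t_k$.

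### 2.3 Error bounds

Let $\mathbb J\subset\mathbb S^N_+$ be a closed convex cone and $Z\in\mathbb J^*$. We say that $(\mathbb J,Z)$ *has exponent* $\gamma\in(0,1]$ if
$$\operatorname{dist}(X,\mathbb J\cap Z^\perp)=O(\langle Z,X\rangle^\gamma)$$
on bounded subsets of $\mathbb J$. By homogeneity, this is equivalent to a bound $C\langle Z,X\rangle^\gamma(\operatorname{tr}X)^{1-\gamma}$ on all of $\mathbb J$.

We use Hoffman's bound: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. We also use
$$\|PX\|^2\le\|P\|\,\|X\|\,\langle P,X\rangle\qquad(P,X\succeq0).\tag{2}$$

The next lemma is a form of the results in [16, 20]. We include a short proof.

**Lemma 2.2.** *Let $\mathbb J=\mathbb S^N_+\cap\mathbb J_2$ for a polyhedral cone $\mathbb J_2$, and let $Z\in\mathbb J^*$.*

*(i) The pair $(\mathbb J,Z)$ has exponent $2^{1-N}$.*

*(ii) Assume strict complementarity: $Z=P+Y$ with $P\succeq0$ and $Y\in\mathbb J_2^*$, and some $\bar X\in\mathbb J\cap Z^\perp$ has range $\ker P$. Then $(\mathbb J,Z)$ has exponent $1/2$.*

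*Proof.* Let $\mathbb P\subset\mathbb S^N$ be a polyhedral cone whose members have ranges in a subspace $L$ of dimension $l\ge1$. For $X$ in a bounded subset of $\mathbb S^N_+$, put $\zeta=\operatorname{dist}(X,\mathbb P)$. We show by induction on $l$ that
$$\operatorname{dist}(X,\mathbb P\cap\mathbb S^N_+)=O(\zeta^{2^{1-l}}).$$

In two cases the distance is $O(\zeta)$. If $\mathbb P\cap\mathbb S^N_+=\{0\}$, this follows from compactness. If $\mathbb P$ contains some $\bar X\succeq0$ with range $L$, then adding $C\zeta\bar X$ to the point of $\mathbb P$ nearest to $X$ makes that point positive semidefinite. These two cases cover $l=1$.

In any other case, separation gives a nonzero $R\succeq0$ with range in $L$ such that $\langle R,\cdot\rangle\le0$ on $\mathbb P$. Then $\langle R,X\rangle=O(\zeta)$. By (2) and Hoffman's bound, $X$ is within $O(\sqrt\zeta)$ of $\mathbb P'=\{W\in\mathbb P:RW=0\}$. The cones $\mathbb P'$ and $\mathbb P$ have the same positive semidefinite members, and the induction hypothesis applies to $\mathbb P'$.

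For (i), take $\mathbb P=\mathbb J_2\cap Z^\perp$, so that $\zeta=O(\langle Z,X\rangle)$. For (ii), take $\mathbb P=\{W\in\mathbb J_2:PW=0,\ \langle Y,W\rangle=0\}$ and $L=\ker P$. Then $\zeta=O(\langle Z,X\rangle^{1/2})$, and one of the two cases with distance $O(\zeta)$ applies. ∎

**Lemma 2.3.** *The pair $(\mathbb{CP}^N,Z)$ has exponent $1/2$ for every $Z\in(\mathbb{CP}^N)^*$.*

*Proof.* Luo and Sturm [17] proved that if a quadratic function $f$ has a zero in a polytope, then every point $x$ of the polytope is within $C|f(x)|^{1/2}$ of such a zero. Apply this to $x^TZx$ on the standard simplex. It gives
$$\operatorname{dist}(X,\mathbb{CP}^N\cap Z^\perp)\le C\sqrt{\langle Z,X\rangle\operatorname{tr}X}$$
for $X=xx^T$ with $x\ge0$. If there is no zero, the same bound follows from compactness. The bound passes to sums by the subadditivity of the distance and the Cauchy–Schwarz inequality. ∎

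The last step also proves the following *sum rule*: if each $(\mathbb J^i,Z)$ has exponent $1/2$, then so does $(\mathbb J^1+\dots+\mathbb J^r,Z)$.

## 3 The exact order of the Newton-bracketing method

Let $\nu$ be the least norm of an optimal solution of COP (1). For $X\in\mathcal F$, let $\epsilon(X)=\langle Q,X\rangle-y^*$. The order of the method depends on how far below $\nu$ the norm of a nearly optimal solution can fall.

**Theorem 3.1.** *There is a number $p\in(1,\infty]$, depending only on $(\mathbb K,Q,H)$, with the following properties.*

*(i) If $p=\infty$, the Newton and secant iterations reach $y^*$ in finitely many steps.*

*(ii) If $p<\infty$, then $p$ is rational and neither iteration terminates. For the Newton iteration, $t_{k+1}/t_k^p$ has a finite positive limit. For the secant iteration,*
$$\frac{\log t_{k+1}}{\log t_k}\to\frac{1+\sqrt{4p-3}}2 .$$

*(iii) Let $0<\gamma<1$. Then $p\ge1/(1-\gamma)$ if and only if there is a constant $C$ such that*
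$$\nu-\|X\|\le C\epsilon(X)^\gamma\qquad(X\in\mathcal F).\tag{3}$$

*Proof.* Moreau's decomposition gives $g(y)=\max\{\langle yH-Q,X\rangle:X\in\mathbb K,\ \|X\|\le1\}$. Hence, for $t\ge0$,
$$r(t):=g(y^*+t)-\frac t\nu=\max_{X\in\mathcal F}\frac{t(\nu-\|X\|)-\nu\,\epsilon(X)}{\nu\|X\|}.\tag{4}$$
The function $r$ is nonnegative, convex and semialgebraic. A maximizer in (4) satisfies $\epsilon(X)\le t$. As $t\downarrow0$, the maximizers therefore accumulate only at optimal solutions, whose norms are at least $\nu$. Since $\|X\|\ge1/\|H\|$ on $\mathcal F$, we obtain $r(t)=o(t)$.

If $r$ vanishes near $0$, put $p=\infty$. Otherwise its Puiseux expansion gives
$$r(t)\sim\omega t^p,\qquad r'(t)\sim\omega p\,t^{p-1}\qquad(t\downarrow0),$$
with $\omega>0$ and a rational $p>1$.

In both iterations, convexity gives $1/\nu\le g(y^k)/t_k\le m_k\le\|H\|$. Thus
$$0\le t_{k+1}\le\Bigl(1-\frac1{\nu\|H\|}\Bigr)t_k .$$
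If $p=\infty$, the iterates enter an interval on which $g$ is affine. This proves (i).

Let $p<\infty$. Then $r$ is not linear on any interval $[0,t]$, so $m_k>g(y^k)/t_k$ and $t_{k+1}>0$. Moreover, $m_k\to1/\nu$, and hence $t_{k+1}/t_k\to0$. The Newton iteration satisfies
$$t_{k+1}=\frac{t_kr'(t_k)-r(t_k)}{m_k}\sim\nu\omega(p-1)t_k^p .$$
The secant iteration satisfies
$$t_{k+1}=\frac{t_kr(t_{k-1})-t_{k-1}r(t_k)}{m_k(t_{k-1}-t_k)}\sim\nu\omega\,t_kt_{k-1}^{p-1}.$$
In the latter case, $\theta_k=\log t_{k+1}/\log t_k$ is eventually at least $1$, and $\theta_k=1+(p-1)/\theta_{k-1}+o(1)$. Its upper and lower limits satisfy $\overline\theta=1+(p-1)/\underline\theta$ and $\underline\theta=1+(p-1)/\overline\theta$. They are therefore equal, and they solve $\theta^2=\theta+p-1$. This proves (ii).

If (3) holds, then (4) gives
$$r(t)\le\frac{\|H\|}{\nu}\max_{\epsilon\ge0}\,(Ct\epsilon^\gamma-\nu\epsilon)=O(t^{1/(1-\gamma)}).$$
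Conversely, let $p\ge1/(1-\gamma)$. Then (4) gives $t(\nu-\|X\|)\le\nu\epsilon(X)+Ct^{1/(1-\gamma)}$ for bounded $t$. If $\epsilon(X)>0$, the choice $t=\epsilon(X)^{1-\gamma}$ yields (3). If $\epsilon(X)=0$, then (3) holds by the definition of $\nu$. ∎

We call $p$ the *order* of the instance.

**Corollary 3.2.**

*(i) If $(\mathbb K,Q-y^*H)$ has exponent $\gamma<1$, then $p\ge1/(1-\gamma)$. In particular, $p\ge1+1/(2^{N-1}-1)$ always holds, and $p\ge2$ under strict complementarity.*

*(ii) Let $0<\alpha<\beta$ and $c>0$. Suppose that for all small $\delta>0$ there is an $X_\delta\in\mathcal F$ with $\|X_\delta\|\le\nu-c\delta^\alpha$ and $\epsilon(X_\delta)=O(\delta^\beta)$. Then $p\le\beta/(\beta-\alpha)$.*

*Proof.* The Lipschitz function $\nu\langle H,X\rangle-\|X\|$ is nonpositive on $\mathbb K\cap(Q-y^*H)^\perp$. Hence the exponent $\gamma$ implies (3), and Lemma 2.2 gives the two special cases. If the conclusion of (ii) failed, (3) would hold for some $\gamma>\alpha/\beta$, which the matrices $X_\delta$ contradict. ∎

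## 4 Quadratic convergence on the DNN cone

In this section $\mathbb K=\mathbb D^N$. Let $E_m$ be the $m\times m$ matrix of ones. For $H=E_N$, COP (1) is the DNN relaxation of the standard QOP, which minimizes $x^TQx$ over the simplex.

**Theorem 4.1.**

*(i) If $N\le5$, then $(\mathbb D^N,Z)$ has exponent $1/2$ for every $Z\in(\mathbb D^N)^*$. Hence $p\ge2$ for all $Q$ and $H$ satisfying Condition (II).*

*(ii) If $N\ge6$, then $p=4/3$ for $H=E_N$ and*
$$x^TQx=(x_1-2x_2+x_3)^2+(x_1-x_3+x_4-x_5)^2+2x_2(x_4+x_5)+2x_6(x_1+x_5)+\sum_{i>6}x_i^2 .$$

The case $N=5$ depends on the next lemma. The use of angles in its proof follows the treatment of cycle completions in [3].

**Lemma 4.2.** *Let $\mathbb J$ be the cone of matrices in $\mathbb D^5$ supported on the cycle $1,2,3,4,5,1$. Then $(\mathbb J,Z)$ has exponent $1/2$ for every $Z\in(\mathbb D^5)^*$.*

*Proof.* Let $\mathbb J_2$ be the cone of nonnegative symmetric matrices supported on the cycle. Let $X$ range over a bounded subset of $\mathbb J$, and put $\epsilon=\langle Z,X\rangle$.

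*Case 1: $X_{ij}=O(\epsilon)$ for some edge $\{i,j\}$.* The matrix
$$X'=X+X_{ij}(e_i-e_j)(e_i-e_j)^T$$
is DNN, is within $O(\epsilon)$ of $X$, and is supported on the path formed by the other four edges. By Cholesky elimination along the path, the cone of DNN matrices with this support is a sum of four copies of $\mathbb D^2=\mathbb{CP}^2$. Since $\langle Z,X'\rangle=O(\epsilon)$, the assertion follows from Lemma 2.3 and the sum rule.

From now on we exclude Case 1. This has the following consequence:
$$\text{if }P\succeq0\text{ and }Z-P\in\mathbb J_2^*,\text{ then }Z-P\text{ vanishes on the edges.}\tag{5}$$
Write $Z=P+Y$, where $P\succeq0$ and $Y$ is nonnegative with zero diagonal. By (5), $P$ and $Z$ agree on the diagonal and on the edges.

*Case 2: $P_{ij}=\sqrt{P_{ii}P_{jj}}$ for some edge.* Rotate the labels so that this equality holds for the edge $\{5,1\}$. If $P$ has a zero diagonal entry, choose the rotation with $P_{55}=0$.

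Put $a_i=(-1)^i\sqrt{P_{ii}}$. The matrix $Z-aa^T$ vanishes on the diagonal and on $\{5,1\}$, and it is nonnegative on the other edges. By (5), it vanishes on all edges.

Split the support of $a$ into maximal runs $S$ of consecutive integers in $\{1,\dots,5\}$. Let $a^S$ agree with $a$ on $S$ and vanish elsewhere, and put $P'=\sum_Sa^S(a^S)^T$. Either $a$ has full support or $a_5=0$. In both cases $P'$ agrees with $aa^T$, and hence with $Z$, on the diagonal and the edges.

The kernel of $P'$ is spanned by the nonnegative vectors
$$e_i\quad(a_i=0),\qquad |a_{i+1}|e_i+|a_i|e_{i+1}\quad(i\le4,\ a_ia_{i+1}\ne0).$$
The sum of their outer products lies in $\mathbb J\cap Z^\perp$ and has range $\ker P'$. Lemma 2.2(ii) now applies.

*Case 3: $P_{ij}<\sqrt{P_{ii}P_{jj}}$ for every edge.* The diagonal of $P$ is then positive. Positive diagonal scaling preserves $\mathbb J$, so we may assume that $P$ has unit Gram vectors $q_i$. With indices modulo $5$, write $P_{i,i+1}=-\cos\phi_i$, where $0\le\phi_i<\pi$.

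By (2) and Hoffman's bound, $X$ is within $O(\sqrt\epsilon)$ of some $W$ in $\mathbb P=\{W\in\mathbb J_2:PW=0\}$. Every $W\in\mathbb P$ satisfies
$$W_{i-1,i}\,q_{i-1}+W_{ii}\,q_i+W_{i,i+1}\,q_{i+1}=0 .$$
The components along $q_i$ and orthogonal to $q_i$ give
$$W_{ii}=W_{i-1,i}\cos\phi_{i-1}+W_{i,i+1}\cos\phi_i,\qquad W_{i-1,i}\sin\phi_{i-1}=W_{i,i+1}\sin\phi_i .$$

If some $\phi_i$ is zero, all five products $W_{i,i+1}\sin\phi_i$ vanish. Then
$$W=\sum_{i:\,\phi_i=0}W_{i,i+1}(e_i+e_{i+1})(e_i+e_{i+1})^T\succeq0,$$
so $W\in\mathbb J\cap Z^\perp$.

If every $\phi_i$ is positive, the common value of the five products determines $W$, so $\mathbb P$ is $\{0\}$ or a ray. If $\mathbb P\subset\mathbb S^5_+$, then again $W\in\mathbb J\cap Z^\perp$. Otherwise $\|W\|=O(\operatorname{dist}(W,\mathbb S^5_+))=O(\sqrt\epsilon)$, and $X$ is within $O(\sqrt\epsilon)$ of $0$. ∎

*Proof of Theorem 4.1.* (i) For $N\le4$ we have $\mathbb D^N=\mathbb{CP}^N$ [18], and Lemma 2.3 applies. A generator of an extreme ray of $\mathbb D^5$ either has rank one, or has rank three and is supported on a $5$-cycle [11]; see also [6]. Thus $\mathbb D^5$ is the sum of $\mathbb{CP}^5$ and twelve permuted copies of the cone in Lemma 4.2. The sum rule and Corollary 3.2(i) complete the proof.

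(ii) Let $B=E_3\oplus E_2\oplus E_1\oplus0$. We have $Q\in(\mathbb D^N)^*$ and $\langle Q,B\rangle=0$, so $y^*=0$.

Let $X\in\mathcal F$ have Gram vectors $v_i$, and put $\epsilon=\langle Q,X\rangle$ and $w=(v_4-v_5)/2$. The two squares in $Q$ give
$$v_1=v_2-w+O(\sqrt\epsilon),\qquad v_3=v_2+w+O(\sqrt\epsilon).$$
The entries $X_{24},X_{25},X_{16},X_{56}$ and $X_{ii}$ $(i>6)$ are at most $\epsilon$. Hence
$$0\le X_{14}+X_{35}=-2\|w\|^2+O(\sqrt\epsilon).$$
It follows that $w=O(\epsilon^{1/4})$ and
$$X=X_{22}E_3\oplus X_{55}E_2\oplus X_{66}E_1\oplus0+O(\epsilon^{1/4}).$$
The block diagonal matrix lies in $\mathbb D^N\cap Q^\perp$. Thus $(\mathbb D^N,Q)$ has exponent $1/4$, and $p\ge4/3$. Setting $\epsilon=0$ also shows that $B/14$ is the optimal solution of least norm, so $\nu=1/\sqrt{14}$.

For the reverse inequality, let $X$ have the Gram vectors
$$\begin{aligned}
v_1&=(1,\delta^2,-\delta),& v_2&=(1,0,0),& v_3&=(1,\delta^2,\delta),\\
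v_4&=(0,1,\delta),& v_5&=(0,1,-\delta),& v_6&=(\delta-\delta^3,\delta,1),
\end{aligned}$$
and $v_i=0$ for $i>6$. The entries on the support of $B$ are $1+O(\delta^2)$. Up to symmetry, the other nonzero entries are
$$X_{15}=X_{34}=2\delta^2,\qquad X_{26}=\delta-\delta^3,\qquad X_{36}=X_{46}=2\delta .$$
Hence $X\in\mathbb D^N$ for small $\delta>0$, and
$$\langle Q,X\rangle=4\delta^4,\qquad\langle E_N,X\rangle=14+10\delta+O(\delta^2),\qquad\|X\|^2=14+O(\delta^2).$$
Corollary 3.2(ii), applied to $X/\langle E_N,X\rangle$ with $(\alpha,\beta)=(1,4)$, gives $p\le4/3$. ∎

## 5 Applications to DNN relaxations of binary quadratic optimization problems

Consider the QOP
$$\min\{x^TQ^0x:\ x=(1,u),\ u\in\{0,1\}^n,\ Au=b,\ u_iu_j=0\ ((i,j)\in I_{\rm comp})\},\tag{6}$$
where $I_{\rm comp}$ is a set of pairs of distinct indices. Rows and columns are indexed by $0,\dots,n$. The Lagrangian-DNN relaxation in [15, Section 5] is COP (1) with
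$$\mathbb K=\{X\in\mathbb D^{1+n}:\ X_{0i}=X_{ii}\ (1\le i\le n),\ X_{ij}=0\ ((i,j)\in I_{\rm comp})\},$$
$$H=e_0e_0^T,\qquad Q=Q^0+\lambda H^1,\qquad H^1=(-b\ \ A)^T(-b\ \ A).$$
All entries of a feasible $X$ lie in $[0,1]$, and Conditions (I) and (II) hold. We call (6) *unconstrained* if it has no equations and $I_{\rm comp}=\emptyset$.

### 5.1 An instance with five variables

**Example 5.1.** The unconstrained QOP with objective
$$(2u_1+u_2-3)^2+(u_3+u_4-1)^2+(u_3+u_5-1)^2$$
has order $p=4/3$.

To see this, let $x=(1,1,1,1,0,0)$, $x'=(1,1,1,0,1,1)$ and $X^\theta=\theta xx^T+(1-\theta)x'x'^T$. For $0\le\theta\le1$, these matrices are optimal with value $0$.

Let $X\in\mathcal F$ have Gram vectors $v_i$ and objective value $\epsilon$. Since $\|v_0-v_i\|^2=1-X_{0i}$,
$$2\|v_0-v_1\|^2+\|v_0-v_2\|^2=\langle v_0,3v_0-2v_1-v_2\rangle\le\sqrt\epsilon .$$
Also, $v_4$ and $v_5$ are within $\sqrt\epsilon$ of $v_0-v_3$. Thus $X=X^\theta+O(\epsilon^{1/4})$ with $\theta=X_{33}$, and $p\ge4/3$.

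The quantity $\|X^\theta\|^2=9+7\theta^2+16(1-\theta)^2$ attains its minimum $\nu^2$ at $\theta=16/23$. For this $\theta$, put $\mu=\sqrt{\theta(1-\theta)}$. Let $v(\phi)=\cos\phi\,(\cos\phi,\sin\phi)$ and
$$v_0=v(0),\quad v_1=v(\delta),\quad v_2=v(-2\delta),\quad v_3=(\theta,\mu),\quad v_4=v_5=v_0-v_3 .$$
For small $\delta>0$, the Gram matrix is feasible and has objective value $O(\delta^4)$. Its squared norm is $\nu^2-4\mu(3\theta-2)\delta+O(\delta^2)$. Since $3\theta>2$, Corollary 3.2(ii) gives $p\le4/3$.

### 5.2 The worst order

By Corollary 3.2(i), every instance with $N=1+n$ has $p>1+2^{-n}$. This bound on $p-1$ is attained up to an absolute factor.

**Theorem 5.2.** *Let $n\ge60$. Each of the following classes contains an instance with $p\le1+2^{58-n}$:*

*(i) the relaxations of unconstrained QOPs in $n$ binary variables;*

*(ii) the COPs (1) with $\mathbb K=\mathbb D^{1+n}$ that satisfy Condition (II).*

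*In both classes, the infimum of the order is therefore $1+\Theta(2^{-n})$.*

We force inequalities $\|v_k\|^2\le\|v_{j(k)}\|\,\|v_{k+1}\|$ among the Gram vectors. With a constant index $j(k)$, this is Sturm's chain [20]. We take $j(k)$ close to $k/2$ instead, which changes the final exponent by only a constant factor and spreads the conditions over many rows. One linear equation among Gram vectors acts in all rows at once, so a bounded number of equations can impose the whole chain.

Let $d=n-49$, and define
$$j(k)=2\lfloor k/4\rfloor+(k\bmod2)\quad(k\ge4),\qquad \ell(k)=\lfloor\log_2k\rfloor .$$
Then
$$j(k)\equiv k\pmod 2,\qquad \ell(j(k))=\ell(k)-1,\qquad (k-2)/2\le j(k)\le k-2 .\tag{7}$$
Each value of $j$ is taken at exactly two integers, which differ by $2$.

Let $\mathcal G$ be the graph on $V=\{1,\dots,d+2\}$ with the edges
$$\{1,4\},\qquad\{j(k),k\},\quad\{j(k),k+1\}\qquad(4\le k<d).$$
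These edges are distinct because $j(k)\ne j(k-1)$. Apart from the edge $\{1,4\}$, the possible neighbors of $i$ are $j(i)$, $j(i-1)$, and the vertices $l,l+1$ with $j(l)=i$. Since $j(3)$ is not defined, every degree is at most $6$. The vertices $d+1$ and $d+2$ are isolated.

For a symmetric matrix $U$ supported on $\mathcal G$, consider the equations
$$U_{11}=U_{14},\qquad U_{kk}=U_{k,j(k)},\qquad U_{j(k),k}=U_{j(k),k+1}\qquad(4\le k<d).\tag{8}$$

**Lemma 5.3.** *There are vectors $c^\alpha\in\{0,\pm1\}^V$ and sets $I_\alpha\subset\{1,\dots,d\}$, $1\le\alpha\le23$, with $c^\alpha_{d+1}=1$ and $c^\alpha_{d+2}=-1$, such that (8) is equivalent to*
$$(Uc^\alpha)_i=0\qquad(i\in I_\alpha,\ 1\le\alpha\le23).$$

*Proof.* The last two coordinates do not affect these equations, so we specify only the first $d$. The first equation in (8) is obtained from $c=e_1-e_4$ and $I=\{1\}$.

For the second group we use six pairs $(c,I)$, one for each $r$ modulo $2$ and $m$ modulo $3$. Let $I$ consist of the $k\in[4,d)$ with $k\equiv r$ and $\ell(k)\equiv m$. For $i\ge2$ with $i\equiv r$, put $c_i=1,-1,0$ according as $\ell(i)\equiv m,\ m-1,\ m+1$. Put $c_i=0$ otherwise.

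If $k\in I$, then $c_k=1$ and $c_{j(k)}=-1$ by (7). Let $j(l)=k$. The vector $c$ vanishes at $j(k-1)$ and $l+1$ by parity, at $l$ because $\ell(l)\equiv m+1$, and at $1$ by definition. Thus $(Uc)_k=U_{kk}-U_{k,j(k)}$.

For the third group, partition $\{4,\dots,d-1\}$ into sixteen possibly empty classes according to $k$ modulo $4$ and $\ell(k)$ modulo $4$. For a class $\Gamma$, put $c=\sum_{k\in\Gamma}(e_k-e_{k+1})$ and $I=j(\Gamma)$.

Let $k\in\Gamma$ and $i=j(k)$. Then $c_k=1$, $c_{k+1}=-1$ and $c_1=0$. For the other integer $l=k\pm2$ with $j(l)=i$, the residues modulo $4$ give $c_l=c_{l+1}=0$.

The remaining indices $i$, $j(i)$ and $j(i-1)$ lie between $2^{\ell(k)-2}-3/2$ and $i$, by (7). Any index at most $i$ in the support of $c$ equals $k'$ or $k'+1$ for some $k'\in\Gamma$ with $2\le\ell(k')\le\ell(k)-4$. It is therefore at most $2^{\ell(k)-3}$, which is smaller than $2^{\ell(k)-2}-3/2$ because $\ell(k)\ge6$. Thus $(Uc)_i=U_{ik}-U_{i,k+1}$. ∎

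We add to $V$ the indices $f_\alpha,h_\alpha$ $(1\le\alpha\le23)$ and $z$. This gives $d+49=n$ variables. Let $Au=b$ consist of the 25 equations
$$u_{h_\alpha}=u_{f_\alpha}+\sum_{i\in V}c^\alpha_iu_i\quad(1\le\alpha\le23),\qquad u_z+u_1=1,\qquad u_d=0 .\tag{9}$$
Let $\mathcal I$ consist of the nonadjacent pairs of distinct vertices of $\mathcal G$, together with the pairs $(i,f_\alpha)$ and $(i,h_\alpha)$ for $i\in I_\alpha$. Put
$$Z=H^1+\sum_{(i,i')\in\mathcal I}(e_ie_{i'}^T+e_{i'}e_i^T),\qquad T=\{1\}\cup\{4,\dots,d\}.$$

**Lemma 5.4.**

*(i) If $X\in\mathbb D^{1+n}\cap Z^\perp$, then the rows of $X$ indexed by $T$ vanish, and $X_{00}=X_{0z}=X_{zz}$.*

*(ii) There are an absolute constant $\kappa\in(0,1)$, an integer $s\ge2^{n-54}$, and matrices $X(\delta)\in\mathbb D^{1+n}$, $0\le\delta\le1/144$, with the following properties. Each $X(\delta)$ vanishes on $\mathcal I$ and satisfies $X_{00}=1$ and $X_{0i}=X_{ii}$ for all $i$. Moreover, $X_{ii}(0)>0$ for $i\notin T$, and*
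$$X_{11}(\delta)=\kappa\delta^3,\qquad\langle Z,X(\delta)\rangle=\kappa\delta^s,\qquad X(\delta)=X(0)+O(\delta^2).$$

*Proof.* (i) The matrix $X$ vanishes on $\mathcal I$, and its Gram vectors satisfy (9) with $v_0$ in place of the constant $1$. Let $U$ be its principal submatrix on $V$. Taking the inner product of the $\alpha$th equation with $v_i$, $i\in I_\alpha$, gives $(Uc^\alpha)_i=0$. Hence (8) holds. Starting from $v_d=0$, it gives successively $v_{d-1}=\dots=v_4=0$ and then $v_1=0$. Finally, $v_z=v_0$.

(ii) *The exponents.* Put $s_2=s_3=s_{d+1}=s_{d+2}=0$, $s_1=3$, $s_4=2$, and
$$s_{k+1}=2s_k-s_{j(k)}-1\qquad(4\le k<d).$$
Induction with $j(k)\le k-2$ gives $s_k\ge s_{j(k)}+2$, $s_{k+1}>s_k$ and $s_k\le2^{k-3}$. The ratio $(s_k-1)/2^{k-4}$ equals $1$ for $4\le k\le8$. From $k$ to $k+1$ it decreases by $s_{j(k)}/2^{k-3}\le2^{j(k)-k}$. Since
$$\sum_{k\ge8}2^{j(k)-k}=\frac52\sum_{i\ge2}4^{-i}=\frac5{24},$$
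we obtain $s:=s_d\ge2^{d-5}=2^{n-54}$.

*The block on $V$.* Let $\delta>0$, $\tau_i=\delta^{s_i}$ and $D=\operatorname{Diag}(\tau)$. Then $\sum_i\tau_i\le5$. Let $U$ be the matrix supported on $\mathcal G$ that has diagonal $\tau$ and satisfies (8). Thus $U_{14}=\tau_1$ and $U_{j(k),k}=U_{j(k),k+1}=\tau_k$.

By the choice of the exponents, the off-diagonal entries of $D^{-1/2}UD^{-1/2}$ lie between $0$ and $\sqrt\delta\le1/12$. Since all degrees are at most $6$,
$$\tfrac12D\preceq U\preceq\tfrac32D .\tag{10}$$

*The other Gram vectors.* Write $x^\pm=\max\{\pm x,0\}$, entrywise for vectors. For $c=c^\alpha$, define
$$\beta_\alpha=\tfrac12(c^T\tau-c^TUc)-c^T(Uc)^-,\qquad w^\alpha=(Uc)^-+\beta_\alpha^+e_{d+1}+\beta_\alpha^-e_{d+2}.$$
The vectors $w^\alpha$ and $w^\alpha+Uc$ are nonnegative, and they vanish on $I_\alpha$ by Lemma 5.3. The choice of $\beta_\alpha$ gives
$$2c^Tw^\alpha+c^TUc=c^T\tau .\tag{11}$$
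We have $\|D^{1/2}c\|\le\sqrt5$, and (10) gives $\|D^{-1/2}Uc\|\le\frac32\sqrt5$. Hence $\beta_\alpha$ is bounded by an absolute constant. So is $\|D^{-1/2}W\|$, where $W$ is the matrix with columns $\tau,w^1,\dots,w^{23}$.

Let $B$ be the positive definite matrix of size $24$ with $B_{00}=1$, $B_{0\alpha}=B_{\alpha0}=B_{\alpha\alpha}=1/2$, and all other entries $1/4$. For a sufficiently small absolute constant $\kappa$,
$$\begin{pmatrix}B&\kappa W^T\\ \kappa W&\kappa U\end{pmatrix}\succ0,$$
because its Schur complement is at least $B-2\kappa W^TD^{-1}W$. Call its Gram vectors $v_0,v_{f_1},\dots,v_{f_{23}}$ and $v_i$ $(i\in V)$. Put
$$v_{h_\alpha}=v_{f_\alpha}+\sum_{i\in V}c^\alpha_iv_i,\qquad v_z=v_0-v_1,$$
and let $X(\delta)$ be the Gram matrix of all $1+n$ vectors.

*Verification.* The equation $X_{0i}=X_{ii}$ follows from (11) for $i=h_\alpha$, and is immediate for the other indices. For $i\in V$,
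$$X_{if_\alpha}=\kappa w^\alpha_i,\qquad X_{ih_\alpha}=\kappa(w^\alpha+Uc^\alpha)_i,\qquad X_{iz}=\kappa(\tau_i-U_{1i}).$$
Thus the rows indexed by $V$ are nonnegative, and $X(\delta)$ vanishes on $\mathcal I$.

We have $\|v_{h_\alpha}-v_{f_\alpha}\|^2\le8\kappa$ and $\|v_z-v_0\|^2\le\kappa$, while all entries of $B$ are at least $1/4$. After decreasing the absolute constant $\kappa$, all entries with both indices outside $V$ are therefore at least $1/8$.

Among the equations (9), only the last is violated, so $\langle Z,X(\delta)\rangle=X_{dd}=\kappa\delta^s$. Finally, the entries of $X(\delta)$ are Lipschitz functions of $\tau$. Since $\tau_i=O(\delta^2)$ on $T$ and $\tau_i=1$ on $V\setminus T$, the limit $X(0)$ exists and has the stated properties. ∎

*Proof of Theorem 5.2.* (i) Take the unconstrained QOP with $Q^0=Z$. The matrix $X^*=(e_0+e_z)(e_0+e_z)^T$ is feasible and has objective value $0$, so $y^*=0$. Lemma 5.4(i) gives $\nu=\|X^*\|=2$.

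Put $\sigma=\kappa\delta^3/(n+1)^2$ and $X_\delta=(1-\sigma)X^*+\sigma X(\delta)\in\mathcal F$. Outside the support of $X^*$, the entries of $X_\delta$ lie in $[0,\sigma]$. Therefore
$$\|X_\delta\|^2\le1+3(1-\sigma\kappa\delta^3)^2+(n+1)^2\sigma^2\le4-\frac{2\kappa^2\delta^6}{(n+1)^2}.$$
Also $\epsilon(X_\delta)=O(\delta^{s+3})$. Corollary 3.2(ii) gives
$$p\le\frac{s+3}{s-3}\le1+\frac{12}s\le1+2^{58-n}.$$

(ii) Take $Q=Z$ and $H=X(0)+\sum_{i\in T}e_ie_i^T$. The matrix $H$ is nonnegative with positive diagonal, so Condition (II) holds. Again $y^*=0$. By Lemma 5.4(i), every optimal $X$ satisfies $\langle X(0),X\rangle=1$, and hence $\nu\ge1/\|X(0)\|$.

On the other hand,
$$\langle H,X(\delta)\rangle\ge\|X(0)\|\,\|X(\delta)\|-\tfrac12\|X(\delta)-X(0)\|^2+\kappa\delta^3,$$
and the middle term is $O(\delta^4)$. For small $\delta$, the feasible matrix $X(\delta)/\langle H,X(\delta)\rangle$ thus has norm at most $\nu-c\delta^3$ with $c>0$, and objective value $O(\delta^s)$. Corollary 3.2(ii) gives $p\le s/(s-3)\le1+2^{58-n}$. ∎

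Lemma 5.4 also shows that $(\mathbb D^{1+n},Z)$ has no exponent larger than $3/s$. Together with Lemma 2.2(i), this proves that the worst exponent of $\mathbb D^N$ at a supporting hyperplane is $\Theta(2^{-N})$.

## 6 The size of the Lagrangian parameter

Assume that QOP (6) is feasible. Let $\eta_\lambda$ be the optimal value of its Lagrangian-DNN relaxation, and let
$$\eta=\min\{\langle Q^0,X\rangle:X\in\mathcal F,\ \langle H^1,X\rangle=0\}$$
be its DNN bound. It is known that $\eta_\lambda$ increases to $\eta$ as $\lambda\to\infty$ [2]. The preceding lemmas give the worst rate, up to an absolute factor in the exponent.

**Theorem 6.1.**

*(i) As $\lambda\to\infty$, we have $\eta-\eta_\lambda=O(\lambda^{-1/(2^n-1)})$. If the feasible points of (6) affinely span $\{u:Au=b\}$, then $\eta-\eta_\lambda=O(1/\lambda)$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every $n\ge60$, some feasible QOP (6) with objective $-u_1$ and 25 equations with coefficients in $\{0,\pm1\}$ satisfies*
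$$\eta-\eta_\lambda\ge c\,\lambda^{-2^{58-n}}\qquad\text{for all }\lambda\ge1 .$$

*Proof.* (i) Suppose that $(\mathbb K,H^1)$ has exponent $\gamma<1$. The function $\langle Q^0-\eta H,\cdot\rangle$ is nonnegative on $\mathbb K\cap(H^1)^\perp$. Hence $\langle Q^0,X\rangle\ge\eta-C\langle H^1,X\rangle^\gamma$ on $\mathcal F$, and
$$\eta-\eta_\lambda\le\max_{\epsilon\ge0}\,(C\epsilon^\gamma-\lambda\epsilon)=O(\lambda^{-\gamma/(1-\gamma)}).$$
Lemma 2.2(i) gives $\gamma=2^{-n}$. Under the spanning hypothesis, the sum of $xx^T$ over the feasible points has range $\ker H^1$, so Lemma 2.2(ii) gives $\gamma=1/2$.

(ii) Take the equations (9) and $I_{\rm comp}=\mathcal I$. The point with $u_z=1$ and all other coordinates zero is feasible, and $\eta=0$ by Lemma 5.4(i). Lemma 5.4(ii) gives
$$\eta_\lambda\le-\kappa\delta^3(1-\lambda\delta^{s-3}).$$
For $\delta=\lambda^{-1/(s-3)}/144$, the last factor is at least $1/2$. Since $3/(s-3)\le2^{58-n}$, the assertion holds with $c=\kappa/(2\cdot144^3)$. ∎

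## 7 Concluding remarks

Quadratic convergence of the Newton-bracketing method is guaranteed under strict complementarity, and without that assumption on DNN cones of size at most five. The proof of Theorem 3.1 uses only that the cone is closed, convex and semialgebraic and that $\mathcal F$ is nonempty and bounded. By Lemma 2.3, the Newton iteration on $\mathbb{CP}^N$ is therefore at least quadratic for every $N$. The loss of order in Theorem 4.1(ii) is thus caused by the DNN relaxation.

Our instances are degenerate by design, and the analysis assumes exact projections. We have not optimized the constant $58$, and we do not know whether $4/3$ is the least order for $N=6$. It also remains open whether orders below two occur for quadratic assignment problems, or for the slack-variable formulation of binary QOPs used in the experiments of [15].
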